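# A SHORT PROOF OF THE EXTENDED GLOBAL CONVERGENCE THEOREM FOR UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for the convergence theorem of the extended global convergence framework of Bűrmen et al. The assumptions are the original ones: a continuously differentiable cost function with a bounded initial level set, nonincreasing function values, a feasible sequence of direction sets, and no first order decrease over vanishing trial steps near the iterates. The proof is one chain of inequalities. It uses no subsequences, limit directions, or Lipschitz constants. The convergence theorem for grid-based search follows for bounded iterates, vanishing step lengths, and bounded direction sets whose cluster points positively span the space.

**Keywords.** Derivative free optimization, direct search, convergence analysis, grid-based search.

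**Mathematics Subject Classification.** 90C56, 65K05.

**Abbreviated title.** A short proof of global convergence.

**1. Introduction.** A direct search method for the problem $\min_{x\in\mathbb{R}^n} f(x)$ sees only function values, so its convergence theory must infer that the gradient is small from trial steps that fail. This was done for pattern search by Torczon [1] and for grid-based search (GBS) by Coope and Price [2]. Lucidi and Sciandrone [3] gave sufficient conditions that refer to no particular algorithm, called here the global convergence framework (GCF). Bűrmen et al. [4] extended the GCF to direction sets of varying cardinality and showed that it covers GBS.

The proofs in [3] and [4] work at a cluster point of the iterates. They make the search directions converge along a subsequence and examine the directional derivatives in the limit. Varying cardinality is an obstacle to this approach, and [4] overcomes it with a further subsequence.

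A second line of work bounds the gradient at a single iteration. Kolda, Lewis, and Torczon do this for unsuccessful iterations of generating set search, with Lipschitz continuous gradients [5] and with merely continuous gradients [6] (see [7] for a survey). Their trial steps share one base point, and their directions satisfy an explicit geometric condition, such as a lower bound on the cosine measure. Brilli et al. [8, Proposition 3.2] allow different base points, for coordinate directions and a Lipschitz continuous gradient.

This paper proves the main theorem of [4] with the device behind these bounds: apply the mean value theorem to a trial step, and compare the resulting gradient with the gradient at the iterate. The device is standard and is not claimed as new. The observation made here is that it estimates, term by term, the very sum by which the GCF defines feasibility. Neither the limit construction of the first approach nor the geometry of the second is then needed.

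Section 2 contains the theorem, its complete proof, and a comparison with the earlier proofs. Sections 3 and 4, on which that proof does not depend, recover the application to GBS.

**Notation.** Throughout, $f:\mathbb{R}^n\to\mathbb{R}$ is continuously differentiable unless stated otherwise. The Euclidean norm is $\|\cdot\|$, the number of members of $\mathcal{P}$ is $|\mathcal{P}|$, and $\mathcal{L}_f(x)=\{y: f(y)\le f(x)\}$. As in [4], $o$ is a fixed real function, of either sign, with $o(t)/t\to0$ as $t\to0$.

**2. The extended GCF.** The two definitions and the theorem below are those of [4, Section 2].

DEFINITION 2.1. *An ordered direction set is a finite list $\mathcal{P}=(p^1,\dots,p^r)$ of nonzero vectors in $\mathbb{R}^n$.*

For a sequence $\{\mathcal{P}_k\}$ of such sets, with members $p_k^i$, write

$$S_k(x)=\sum_{i=1}^{|\mathcal{P}_k|}\min\left(0,\frac{\nabla f(x)^Tp_k^i}{\|p_k^i\|}\right).$$

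DEFINITION 2.2. *The sequence $\{\mathcal{P}_k\}$ is feasible if $N=\max_k|\mathcal{P}_k|$ is finite and, for every sequence of points $\{x_k\}$, the statements $\|\nabla f(x_k)\|\to0$ and $S_k(x_k)\to0$ are equivalent.*

THEOREM 2.3. *Let $f$ be continuously differentiable, let $\{\mathcal{P}_k\}$ be feasible, and let $\{x_k\}$ be a sequence of points with the following properties.*

1. *The level set $\mathcal{L}_f(x_0)$ is contained in a compact set, and for all $k$*

$$f(x_{k+1})\le f(x_k). \tag{1}$$

2. *For all $k\ge1$ and $1\le i\le|\mathcal{P}_k|$ there are an index $h_k^i$ and a number $\xi_k^i>0$ such that*

$$f(x_{h_k^i}+\xi_k^ip_k^i)\ge f(x_{h_k^i})+o(\xi_k^i\|p_k^i\|), \tag{2}$$

$$\lim_{k\to\infty}\sum_{i=1}^{|\mathcal{P}_k|}\xi_k^i\|p_k^i\|=0, \tag{3}$$

$$\lim_{k\to\infty}\sum_{i=1}^{|\mathcal{P}_k|}\|x_k-x_{h_k^i}\|=0. \tag{4}$$

*Then*

$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0. \tag{5}$$

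*Proof.* Fix $\varepsilon>0$. The iterates are bounded by condition 1, and $\nabla f$ is uniformly continuous on bounded sets. So there is a $\delta>0$, independent of $k$, such that $\|\nabla f(z)-\nabla f(x_k)\|\le\varepsilon$ whenever $\|z-x_k\|\le\delta$.

For a pair $(k,i)$ write $y=x_{h_k^i}$, $t=\xi_k^i\|p_k^i\|$, and $u=p_k^i/\|p_k^i\|$. By (3) and (4), once $k$ is large, $\|y-x_k\|+t\le\delta$ and $o(t)\ge-\varepsilon t$ for every $i$. Then (2) and the mean value theorem give, for some $z$ between $y$ and $y+tu$,

$$-\varepsilon t\;\le\; f(y+tu)-f(y)\;=\;t\,\nabla f(z)^Tu\;\le\; t\left(\nabla f(x_k)^Tu+\varepsilon\right). \tag{6}$$

Thus $\nabla f(x_k)^Tu\ge-2\varepsilon$ for every $i$, and $-2N\varepsilon\le S_k(x_k)\le0$. Hence $S_k(x_k)\to0$, which is (5) by Definition 2.2. □

Condition 1 was used only to bound the iterates, so the same proof gives slightly more.

COROLLARY 2.4. *Theorem 2.3 remains true if condition 1 is replaced by boundedness of $\{x_k\}$.*

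For comparison, the proof in [4] has the following steps.

1. The change of $f$ over a trial step is written as an integral, and the remainder is bounded by means of a Lipschitz constant of $\nabla f$.
2. Three nested subsequences make the iterates converge, the cardinality constant, and the normalized directions converge.
3. The inequality for each direction is passed to the limit.
4. Feasibility is applied to the limit point and the limit directions.
5. The conclusion is carried back from the cluster points to the whole sequence.

The Lipschitz constant in step 1 need not exist, as $f(x)=|x|^{3/2}$ shows. The mean value theorem, already used in [3], repairs that step but leaves the others in place. Step 4 also needs an additional argument, because Definition 2.2 concerns whole sequences. One can supply it by putting a minimizer of $f$ at every index outside the subsequence.

The proof above has none of steps 2–5. Compactness enters once, through the uniform continuity of a continuous function on a closed ball. Directions from different iterations are never compared, so varying cardinality needs no treatment. Feasibility is applied exactly as defined, to the sequence $\{x_k\}$ itself.

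Note that the remaining appeal to continuity of $\nabla f$ cannot be removed. The function $f(x)=x^2(2+\sin(1/x))$, $f(0)=0$, is differentiable on $\mathbb{R}$ and satisfies $f(x)\ge x^2$. Take $\mathcal{P}_k=(1,-1)$, which is feasible since $S_k=-|f'|$, and

$$x_k=\frac{1}{2\pi(k+1)},\qquad h_k^i=k,\qquad \xi_k^i=3x_k.$$

Then $f(x_k\pm3x_k)\ge4x_k^2>2x_k^2=f(x_k)$, so conditions 1 and 2 hold with $o\equiv0$. Yet $f'(x_k)=4x_k-1\to-1$.

**3. Positive spanning sets and GCF.** Feasibility is a hypothesis of Theorem 2.3, and it must be checked when the theorem is applied to an algorithm. The two criteria below come from [3] and [4, Lemmas 3.5 and 5.1]. Their proofs are the usual compactness arguments, included to make the application self-contained.

DEFINITION 3.1. *A list of vectors positively spans $\mathbb{R}^n$ if every vector in $\mathbb{R}^n$ is a nonnegative combination of its members. A minimal such list is a positive base. A cluster point of $\{\mathcal{P}_k\}$ is the memberwise limit of a subsequence of constant cardinality.*

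LEMMA 3.2. *Let $\{\mathcal{P}_k\}$ be a sequence of ordered direction sets with $|\mathcal{P}_k|\le N$ and $\|p_k^i\|\le M$ for all $k$ and $i$. If all its cluster points positively span $\mathbb{R}^n$, then it is feasible.*

*Proof.* We claim that there is a $c>0$ such that, for all large $k$, $\min_i v^Tp_k^i\le-c$ for every unit vector $v$. Otherwise there are indices $k_1<k_2<\cdots$ and unit vectors $v_j$ with $v_j^Tp_{k_j}^i>-1/j$ for all $i$. Along a subsequence, $v_j$ tends to a unit vector $v$ and $\mathcal{P}_{k_j}$ tends to a cluster point $(p^1,\dots,p^r)$, so $v^Tp^i\ge0$ for all $i$. Since $-v$ is a nonnegative combination of the $p^i$, this gives $-\|v\|^2\ge0$, a contradiction.

Consequently, for all large $k$ and all $x$,

$$\frac{c}{M}\|\nabla f(x)\|\le-S_k(x)\le N\|\nabla f(x)\|,$$

which implies feasibility. □

DEFINITION 3.3. *Two ordered direction sets $(v^1,\dots,v^r)$ and $(w^1,\dots,w^r)$ are structurally equivalent if, for every $i>n$ and all scalars $\beta_1,\dots,\beta_n$, the relations $v^i=\sum_{j=1}^n\beta_jv^j$ and $w^i=\sum_{j=1}^n\beta_jw^j$ are equivalent.*

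LEMMA 3.4. *Suppose that $\|p_k^i\|\le M$ and $|\det(p_k^1,\dots,p_k^n)|\ge\kappa>0$ for all $k$ and $i$. Suppose also that each $\mathcal{P}_k$ is structurally equivalent to one of finitely many positive bases taken from the sequence. Then $\{\mathcal{P}_k\}$ satisfies the assumptions of Lemma 3.2.*

*Proof.* Only finitely many cardinalities occur. Any cluster point $(p^1,\dots,p^r)$ is a limit of sets structurally equivalent to a single positive base $(w^1,\dots,w^r)$ from the sequence. By the determinant bound, both $w^1,\dots,w^n$ and $p^1,\dots,p^n$ are bases of $\mathbb{R}^n$, so an invertible linear map $A$ satisfies $Aw^j=p^j$ for $j\le n$. The relations in Definition 3.3 persist in the limit, so $Aw^i=p^i$ for all $i$. An invertible linear map preserves positive spanning. □

**4. Grid-based search in GCF.** In its $k$-th outer iteration, GBS chooses a step length $\Delta_k>0$ and a direction set $\mathcal{P}_k$. It then moves on the grid they generate until it reaches a point of the following kind [2].

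DEFINITION 4.1. *A grid point $\tilde x_k$ is a grid local minimizer for $(\Delta_k,\mathcal{P}_k)$ if*

$$f(\tilde x_k+\Delta_kp_k^i)\ge f(\tilde x_k),\qquad i=1,\dots,|\mathcal{P}_k|. \tag{7}$$

How these points are found plays no role in the next result. It contains [4, Theorem 5.2], both under the original requirements on the directions (Lemma 3.4) and without structural equivalence (Lemma 3.2).

THEOREM 4.2. *Let $f$ be continuously differentiable, let $\{\mathcal{P}_k\}$ satisfy the assumptions of Lemma 3.2, and let $\Delta_k>0$ tend to $0$. If $\{\tilde x_k\}$ is a bounded sequence of grid local minimizers for $(\Delta_k,\mathcal{P}_k)$, then $\|\nabla f(\tilde x_k)\|\to0$.*

*Proof.* The direction sets are feasible by Lemma 3.2. Take $x_k=\tilde x_k$, $h_k^i=k$, $\xi_k^i=\Delta_k$, and $o\equiv0$. Then (2) is (7), the sum in (3) is at most $NM\Delta_k$, and the sum in (4) is zero. Corollary 2.4 applies. □

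The corollary is needed here because GBS assumes only bounded iterates, which does not imply a bounded level set.

**5. Conclusions.** Under its original assumptions, the convergence theorem of the extended GCF follows from inequality (6), applied to each search direction separately. The only tools are the mean value theorem and uniform continuity of the gradient on bounded sets. The cardinality of the direction sets enters only through the factor $N$ in the last estimate, and descent serves only to keep the iterates bounded.
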